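# On the Square-Root Law in Distributed Lossy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $L$ separate encoders is compared, under mean squared error, with one encoder that sees all $L$ observations. For symmetrically correlated Gaussian sources, the distributed rate is known to grow like $\sqrt L$ at a critical distortion where the centralized rate $\mathcal R_c$ grows like $\log L$. We ask how much worse any other source can be. It is assumed that second moments are finite and that the conditional mean of the targets is an invertible linear function $A$ of the observations. Let $\kappa=\|A\|\|A^{-1}\|_F$, which equals $\sqrt L$ in the noiseless case. The distributed rate is shown to be at most $\mathcal R_c+\frac\kappa2\sqrt{\mathcal R_c}$. For Gaussian sources it is also at most $\frac{1+\kappa}2\mathcal R_c$, and a symmetric source shows that this factor is optimal whenever $\sqrt L\le\kappa\le 2L-1$. The worst case is then determined to first order as $L\to\infty$ with $\mathcal R_c$ and $\kappa/\sqrt L$ fixed. The constant $\frac12$ is optimal for general sources, while the worst Gaussian source consists of independent symmetric groups and is strictly easier.

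**Index Terms.** Asymptotic analysis, distributed source coding, rate-distortion function, rate loss, worst-case source.

## I. Introduction

In sensor fusion and federated learning, many devices compress correlated data without seeing one another's observations. A designer would like to know how much rate this separation can cost. The question is sharpest when the devices are numerous and the data have a short joint description, since even a small overhead per device then dominates the total.

Zhou et al. [1] studied such a network for symmetrically correlated Gaussian targets in symmetrically correlated Gaussian noise, building on [2]. They found a critical distortion at which the rate is $\frac12\xi\sqrt L+O(\log L)$, where $\xi$ depends on the correlation coefficients. A centralized encoder needs only $\frac12\log L+O(1)$ there. The noiseless case appears in [3], and the case of independent noises in [4]. The general comparisons known to us scale differently. For noiseless observations, Zamir's argument [5] bounds the rate loss by half a bit per encoder. For Gaussian sources under a non-degradedness assumption, the largest loss is about $0.1083L$ bits [6]. A related gap of at most $0.11$ bit per dimension, between isotropic coding and water-filling, is obtained in [7]. Bounds linear in $L$ cannot tell whether the square-root growth in [1] is an accident of the model or a general limit.

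We show that it is a general limit, for every source with finite second moments whose regression on the observations is linear and invertible. The coefficient $\xi\sqrt L$ turns out to be, for $\xi\geq1$, a condition number of the regression matrix. We also identify the worst sources. Among Gaussian sources of moderate condition number, a symmetric one gives the largest ratio of distributed to centralized rate, for each finite $L$. Among all sources, the worst one in the large $L$ limit is not Gaussian. The general bound combines the decomposition of mutual information in [5] with averaging over the signal-to-noise ratio, as used in stochastic localization [8], [9].

Section II describes the model, and Section III states the results. Sections IV–VII contain the proofs, and Section VIII concludes.

### A. Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The conditional covariance matrix $\operatorname{cov}(\mathbf Y|U)$ is a function of $U$, and $\operatorname{mmse}(\mathbf Y|U):=\mathbb E\operatorname{tr}\operatorname{cov}(\mathbf Y|U)$. Logarithms are natural.

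## II. System Model

A *source* is a pair of zero-mean vectors $\mathbf X,\mathbf Y\in\mathbb R^L$ with finite second moments, together with an invertible matrix $A$ such that
$$\mathbb E[\mathbf X|\mathbf Y]=A\mathbf Y.$$
It is *noiseless* if $\mathbf X=\mathbf Y$ and $A=I$, and *Gaussian* if $\mathbf Y$ is Gaussian. Its condition number is
$$\kappa:=\|A\|\,\|A^{-1}\|_F\ \ge\sqrt L.$$
The pair is drawn independently at times $1,\dots,n$. Encoder $\ell$ maps $Y_\ell^n$ to a message in a finite set $\mathcal M_\ell$, and the decoder forms $\hat{\mathbf X}^n$ from all the messages.

**Definition 1.** The distributed rate $\mathcal R(D)$ is the infimum of those $R$ for which, for every $\epsilon>0$, some code satisfies
$$\frac1n\sum_{\ell=1}^L\log|\mathcal M_\ell|\le R+\epsilon,\qquad \frac1{nL}\sum_{i=1}^n\mathbb E\|\mathbf X_i-\hat{\mathbf X}_i\|^2\le D+\epsilon .$$
The centralized rate $\mathcal R_c(D)$ is defined likewise, with one encoder observing $\mathbf Y^n$.

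### A. Preliminaries

Let $d_{\min}:=\operatorname{mmse}(\mathbf X|\mathbf Y)/L$. Throughout, $D>d_{\min}$ and $\Delta:=L(D-d_{\min})$. By orthogonality, reconstructing $\mathbf X$ within $D$ is the same as reconstructing $A\mathbf Y$ with total squared error $\Delta$. In particular [10],
$$\mathcal R_c(D)=\inf\{I(\mathbf Y;U):\operatorname{mmse}(A\mathbf Y|U)\le\Delta\}.$$
Both $\mathcal R$ and $\mathcal R_c$ are finite, convex and nonincreasing, and they vanish for large $D$.

For a Gaussian source, choose an orthogonal $O$ with $O^TA\Sigma_YA^TO=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$. For $\Delta<\sum_i\lambda_i$, reverse water-filling gives a level $\eta>0$ such that
$$r_i:=\tfrac12\log\max(1,\lambda_i/\eta),\qquad \Delta=\sum_i\lambda_ie^{-2r_i},\qquad\mathcal R_c(D)=\sum_ir_i. \tag{1}$$

Let $\mathbf V_\tau:=\sqrt\tau\,\mathbf Y+\mathbf Q$, where $\mathbf Q$ is standard Gaussian and independent of everything else.

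**Lemma 1.** Let $\mathbf Y$ be finite-valued or Gaussian, and let $\mathcal R(D)>0$. There is a $\mu>0$ such that, for all $\tau\ge0$,
$$2\mathcal R(D)\le2I(\mathbf Y;\mathbf V_\tau)+\mu\big(\operatorname{mmse}(A\mathbf Y|\mathbf V_\tau)-\Delta\big).$$

*Proof.* The Berger–Tung bound [11, Ch. 12] shows that sum rate $I(\mathbf Y;\mathbf V_\tau)$ is achievable with total error $\operatorname{mmse}(A\mathbf Y|\mathbf V_\tau)$. This point lies on or above a supporting line of $\mathcal R$ at $D$. The slope of that line is negative, because $\mathcal R(D)>0$ and $\mathcal R$ eventually vanishes. ∎

We also use two identities, valid for bounded $\mathbf Y$ (see [12] and [9, (2.25)]):
$$\frac{d}{d\tau}2I(\mathbf Y;\mathbf V_\tau)=\operatorname{mmse}(\mathbf Y|\mathbf V_\tau),\qquad \frac{d}{d\tau}\mathbb E\operatorname{cov}(\mathbf Y|\mathbf V_\tau)=-\mathbb E\big[\operatorname{cov}(\mathbf Y|\mathbf V_\tau)^2\big]. \tag{2}$$

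## III. Main Results

We begin with the result of [1] that will be needed. There $\mathbf Y=\mathbf X+\mathbf Z$, where $\mathbf X$ and $\mathbf Z$ are independent Gaussian vectors with permutation-invariant covariances. Each $\Sigma_*$ has eigenvalue $\lambda_*$ on the all-one vector and $\gamma_*$ on its orthogonal complement. Call such a source *symmetric*, and put
$$\xi:=\frac{\lambda_X\gamma_Y}{\lambda_Y\gamma_X}.$$
With fixed correlation coefficients, this converges to the constant called $\xi$ in [1]. If $\xi\ge1$, then $\kappa^2=1+(L-1)\xi^2$.

**Theorem 1 ([1, Thms. 1–3]).** Consider a symmetric source with $\lambda_Y,\gamma_Y>0$ and $\frac{L-1}{4L}\le\xi^2\le4L$. For every $\tau>0$,
$$\mathcal R(D)=\frac12\log(1+\tau\lambda_Y)+\frac{L-1}2\log(1+\tau\gamma_Y)\quad\text{at}\quad\Delta=\frac{\lambda_X^2/\lambda_Y}{1+\tau\lambda_Y}+\frac{(L-1)\gamma_X^2/\gamma_Y}{1+\tau\gamma_Y}.$$

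Our first result needs neither symmetry nor Gaussianity.

**Theorem 2 (Square-root law).** For every source as in Section II and every $D>d_{\min}$,
$$\mathcal R(D)-\frac{\kappa^2}8\log\Big(1+\frac{8\mathcal R(D)}{\kappa^2}\Big)\le\mathcal R_c(D). \tag{3}$$
Consequently,
$$\mathcal R(D)\le\mathcal R_c(D)+\frac\kappa2\sqrt{\mathcal R_c(D)}. \tag{4}$$

*Proof:* See Section IV.

For Gaussian sources more can be said in terms of the water-filling rates.

**Theorem 3 (Gaussian sources).** Consider a Gaussian source with $0<\Delta<\sum_i\lambda_i$, and let $r_i$ be as in (1). Then
$$\mathcal R(D)\le\frac12\mathcal R_c(D)+\frac\kappa2\Big(\sum_ir_i^2\Big)^{1/2}\le\frac{1+\kappa}2\,\mathcal R_c(D). \tag{5}$$
Moreover, whenever $O^TAA^TO\preceq\operatorname{diag}(b_1,\dots,b_L)$, for instance when all $b_i=\|A\|^2$,
$$\mathcal R(D)\le\mathcal R_c(D)+\frac12\|A^{-1}\|_F\Big(\sum_ib_i(1-e^{-r_i})^2\Big)^{1/2}. \tag{6}$$

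*Proof:* See Section V.

**Remark 1.** Take a symmetric source with fixed variances, $\rho_X\in(0,1)$ and $\rho_Z\in[0,1]$. At the critical distortion of [1], $\Delta=(L-1)\gamma_X^2/\gamma_Y+O(1)$. Hence $r_1=\frac12\log L+O(1)$, and $r_i=O(1/L)$ for $i\geq2$. With $b_1=(\lambda_X/\lambda_Y)^2$ and the other $b_i=(\gamma_X/\gamma_Y)^2$, the right side of (6) is $\frac12\xi\sqrt L+\frac12\log L+O(1)$. This has the same leading term as the rate found in [1].

For $L\ge2$ and $\xi\ge1$, let $\mathcal P_{L,\xi}$ be the class of sources with $\kappa^2\le1+(L-1)\xi^2$.

**Theorem 4 (Worst Gaussian ratio).** Let $L\ge2$ and $1\le\xi\le2\sqrt L$. Put $\kappa=\sqrt{1+(L-1)\xi^2}$, so that $\sqrt L\le\kappa\le2L-1$. Over Gaussian sources in $\mathcal P_{L,\xi}$ and distortions with $\mathcal R_c(D)>0$,
$$\sup\frac{\mathcal R(D)}{\mathcal R_c(D)}=\frac{1+\kappa}2 .$$
The supremum is approached, as the rate tends to zero, by the symmetric source with $\lambda_X=\lambda_Y=(1+\kappa)/\xi^2$, $\gamma_Y=1$ and $\gamma_X=1/\xi$.

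*Proof:* See Section VI.

**Remark 2.** For noiseless Gaussian sources the worst ratio is $(1+\sqrt L)/2$, and the extremal correlation coefficient is $1/(1+\sqrt L)$. The threshold $\xi^2=4L$ in Theorem 1 is exactly the point at which the ratio reaches $L$.

We turn to the large $L$ limit. Let $W_L(R,\xi)$ be the supremum of $\mathcal R(D)$ over sources in $\mathcal P_{L,\xi}$ and distortions with $\mathcal R_c(D)\le R$. Let $W_L^G(R,\xi)$ be the same supremum over Gaussian sources.

**Theorem 5 (Asymptotic worst case).** Fix $R>0$ and $\xi\ge1$. Then
$$\lim_{L\to\infty}\frac{W_L^G(R,\xi)}{\xi\sqrt L}=\frac12\max_{k\in\{1,2,\dots\}}\sqrt k\,\big(1-e^{-R/k}\big), \tag{7}$$
$$\lim_{L\to\infty}\frac{W_L(R,\xi)}{\xi\sqrt L}=\frac12\sqrt R. \tag{8}$$
The limit (7) is attained by $k$ independent copies of a symmetric source, where $k$ is the maximizer.

*Proof:* See Section VII.

**Remark 3.** The function $(1-e^{-y})/\sqrt y$ is unimodal, with maximum $0.638\ldots$. So (7) is less than $0.639$ times (8) for every $R$. Unimodality also shows that $k=1$ is optimal exactly when it is at least as good as $k=2$, that is, when $R\le2\log(1+\sqrt2)$. Finally, (8) with $R<1$ shows that the factor $(1+\kappa)/2$ in (5) fails for non-Gaussian sources.

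**Example 1.** Take a noiseless source with $L=10^6$ and $\mathcal R_c(D)=4$ nats. Half a bit per encoder allows a distributed rate of about $346{,}600$ nats. Theorem 2 gives at most $1004$ nats. If the source is Gaussian, (6) and (15) below give at most $642$ nats.

## IV. Proof of Theorem 2

Rescale $\mathbf X$ so that $\|A\|=1$. Then $B:=A^TA\preceq I$ and $\operatorname{tr}B^{-1}=\kappa^2$.

**Case 1 ($\mathbf Y$ finite-valued).** We may assume $\mathcal R(D)>0$. Take $\mu$ from Lemma 1, and take any $U$ with $\operatorname{mmse}(A\mathbf Y|U)\le\Delta$. Define
$$g(\tau):=2I(U;\mathbf V_\tau),\qquad J(\tau):=2I(\mathbf Y;\mathbf V_\tau|U)+\mu\operatorname{mmse}(A\mathbf Y|\mathbf V_\tau,U),$$
and let $C_\tau:=\operatorname{cov}(\mathbf Y|\mathbf V_\tau,U)$. Applying (2) conditionally on $U$ and completing the square gives
$$J'(\tau)=\mathbb E\big[\operatorname{tr}C_\tau-\mu\operatorname{tr}(BC_\tau^2)\big]=\frac{\operatorname{tr}B^{-1}}{4\mu}-\mu\,\mathbb E\Big\|B^{1/2}C_\tau-\frac{B^{-1/2}}{2\mu}\Big\|_F^2\le\frac{\kappa^2}{4\mu}.$$
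Since $J(0)\le\mu\Delta$, it follows that
$$J(\tau)\le\mu\Delta+\frac{\kappa^2\tau}{4\mu}. \tag{9}$$

The Markov chain $U\to\mathbf Y\to\mathbf V_\tau$ gives $2I(\mathbf Y;\mathbf V_\tau)=g(\tau)+2I(\mathbf Y;\mathbf V_\tau|U)$. By (2), therefore, $g'(\tau)=\operatorname{tr}E_\tau$, where
$$E_\tau:=\mathbb E\operatorname{cov}(\mathbf Y|\mathbf V_\tau)-\mathbb EC_\tau\succeq0.$$
As $B\preceq I$,
$$\operatorname{mmse}(A\mathbf Y|\mathbf V_\tau)-\operatorname{mmse}(A\mathbf Y|\mathbf V_\tau,U)=\operatorname{tr}(BE_\tau)\le g'(\tau). \tag{10}$$

Substituting (9) and (10) in Lemma 1 shows that $G(s):=g(\mu s)$ satisfies
$$G(s)+G'(s)\ge2\mathcal R(D)-\frac{\kappa^2s}4,\qquad G(0)=0 .$$
Multiply by $e^s$ and integrate. Since $G(s)\le2I(\mathbf Y;U)$ by data processing, we obtain
$$2I(\mathbf Y;U)\ge\Big(2\mathcal R(D)+\frac{\kappa^2}4\Big)(1-e^{-s})-\frac{\kappa^2s}4 .$$
Choosing $e^s=1+8\mathcal R(D)/\kappa^2$ and taking the infimum over $U$ proves (3).

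**Case 2 (general $\mathbf Y$).** Let $d_{\min}<D_0<D$ and $\Delta_0:=L(D_0-d_{\min})$. Choose $\delta>0$ with $\sqrt{\Delta_0}+2\delta\le\sqrt\Delta$. Quantize each coordinate of $\mathbf Y$ separately, to get a zero-mean finite-valued $\mathbf Y'$ with $\mathbb E\|\mathbf Y-\mathbf Y'\|^2\le\delta^2$.

If $\operatorname{mmse}(A\mathbf Y|U)\le\Delta_0$, then $\operatorname{mmse}(A\mathbf Y'|U)\le(\sqrt{\Delta_0}+\delta)^2$ and $I(\mathbf Y';U)\le I(\mathbf Y;U)$. Conversely, a distributed code for $A\mathbf Y'$ with total error $(\sqrt{\Delta_0}+\delta)^2$ reconstructs $A\mathbf Y$ with total error at most $\Delta$. The left side of (3) increases with $\mathcal R(D)$, so Case 1 bounds it by $\mathcal R_c(D_0)$. Letting $D_0\uparrow D$ proves (3).

To deduce (4), put $x=8\mathcal R(D)/\kappa^2$ and $z=8\mathcal R_c(D)/\kappa^2$, so that $x-\log(1+x)\le z$. The number $x_0=z+\sqrt{2z}$ satisfies $1+x_0\le e^{\sqrt{2z}}$, and hence $x_0-\log(1+x_0)\ge z$. Therefore $x\le x_0$, which is (4). ∎

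## V. Proof of Theorem 3

Rescale and rotate the target so that $\|A\|=1$ and $A\Sigma_YA^T=\Lambda:=\operatorname{diag}(\lambda_i)$. Then $\mathbf V_\tau$ is an observation of $A\mathbf Y$ with precision matrix $\tau P$, where
$$P:=(AA^T)^{-1}\succeq P_0:=\operatorname{diag}(1/b_i),\qquad\operatorname{tr}P=\kappa^2 .$$

Take $\mu$ from Lemma 1. For $T\succeq0$, define
$$C(T):=\Lambda^{1/2}(I+\Lambda^{1/2}T\Lambda^{1/2})^{-1}\Lambda^{1/2},\qquad\Psi(T):=\log\det(I+\Lambda T)+\mu\operatorname{tr}C(T).$$
Lemma 1 states that $2\mathcal R(D)\le\Psi(\tau P)-\mu\Delta$. The derivative of $\Psi$ in a direction $E\succeq0$ is
$$\operatorname{tr}\big(E(C-\mu C^2)\big)\le\frac{\operatorname{tr}E}{4\mu}.$$
With $s:=\tau/\mu$, this gives $\Psi(\tau P)\le\Psi(\tau P_0)+\frac s4\operatorname{tr}(P-P_0)$, which reduces the problem to diagonal matrices.

Put $x_i:=\tau\lambda_i/b_i$, $w_i:=\log(1+x_i)$ and $y_i:=w_i-2r_i$. Using (1), we arrive at
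$$2\mathcal R(D)\le\sum_i\Big[w_i+\frac{b_i}sf_i\Big]+\frac s4\operatorname{tr}(P-P_0), \tag{11}$$
where
$$f_i:=\frac{x_i}{1+x_i}-e^{-2r_i}x_i=(1-e^{-w_i})(1-e^{y_i}).$$

**Proof of (6).** Expanding both sides verifies that
$$f_i=(1-e^{-r_i})^2-e^{y_i}\big(1-e^{-y_i-r_i}\big)^2 .$$
If $y_i\ge0$, the subtracted term is at least $e^{y_i}(1-e^{-y_i})^2=4\sinh^2(y_i/2)\ge y_i^2$. Write $y_i^+=\max(y_i,0)$. In all cases,
$$w_i+\frac{b_i}sf_i\le2r_i+\frac{b_i}s(1-e^{-r_i})^2+y_i^+-\frac{b_i}s(y_i^+)^2\le2r_i+\frac{b_i}s(1-e^{-r_i})^2+\frac s{4b_i}.$$
So (11) becomes
$$2\mathcal R(D)\le2\mathcal R_c(D)+\frac1s\sum_ib_i(1-e^{-r_i})^2+\frac s4\operatorname{tr}P.$$
Minimizing over $s>0$ proves (6).

**Proof of (5).** Take all $b_i=1$. Restrict $\tau$ so that $t:=\tau\eta\in(0,1)$, and let
$$c:=\frac t{-\log(1-t)}\in(0,1).$$
We claim that
$$f_i\le c\,w_i(2r_i-w_i). \tag{12}$$
Write $f_i=-w_iy_i\omega_i$, where
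$$\omega_i:=\frac{1-e^{-w_i}}{w_i}\cdot\frac{e^{y_i}-1}{y_i}$$
is extended by continuity. It suffices to show that $y_i(\omega_i-c)\ge0$.

*Case 1 ($r_i=0$).* Here $y_i=w_i\ge0$ and $\omega_i=\big(\sinh(w_i/2)/(w_i/2)\big)^2\ge1>c$.

*Case 2 ($r_i>0$).* Here $e^{-2r_i}=t/x_i$, so $e^{y_i}=t+t/x_i$. As $x_i$ increases, $y_i$ decreases, and so do both factors of $\omega_i$. At $x_i=t/(1-t)$ we have $y_i=0$ and $\omega_i=c$. Thus $y_i$ and $\omega_i-c$ have the same sign.

This proves (12). With $s':=s/c\ge s$, maximizing over $w_i$ gives
$$w_i+\frac{f_i}s\le w_i+\frac{w_i(2r_i-w_i)}{s'}\le r_i+\frac{r_i^2}{s'}+\frac{s'}4 .$$
Substitution in (11) yields
$$2\mathcal R(D)\le\mathcal R_c(D)+\frac1{s'}\sum_ir_i^2+\frac{s'\kappa^2}4 .$$
As $t$ ranges over $(0,1)$, the number $s'=-\log(1-t)/(\mu\eta)$ takes every positive value. Minimizing over $s'$ gives the first inequality in (5). The second follows from $\sum_ir_i^2\le(\sum_ir_i)^2$. ∎

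## VI. Proof of Theorem 4

The upper bound is (5). For the lower bound, let $\mathsf S(L,\lambda,\xi)$ denote the symmetric source with $\lambda_X=\lambda_Y=\lambda$, $\gamma_Y=1$ and $\gamma_X=1/\xi$. It is well defined, since $\lambda_Z=0$ and $\gamma_Z=1-1/\xi\ge0$, and it belongs to $\mathcal P_{L,\xi}$. The eigenvalues of $A\Sigma_YA^T$ are $\lambda$ and, with multiplicity $L-1$, $\xi^{-2}$. For $1\le\xi^2\le4L$, Theorem 1 gives
$$\mathcal R(D)=\frac12\log(1+\tau\lambda)+\frac{L-1}2\log(1+\tau)\quad\text{at}\quad\Delta=\frac\lambda{1+\tau\lambda}+\frac{(L-1)\xi^{-2}}{1+\tau}. \tag{13}$$

Take $\lambda=(1+\kappa)/\xi^2$, which exceeds $\xi^{-2}$, and let $\tau\to0$. Then
$$\mathcal R(D)\sim\frac\tau2(\lambda+L-1),\qquad \delta:=\lambda+(L-1)\xi^{-2}-\Delta\sim\tau\big(\lambda^2+(L-1)\xi^{-2}\big).$$
For small $\delta$, water-filling describes only the top component, so $\mathcal R_c(D)\sim\delta/(2\lambda)$. Since $L-1=(\kappa^2-1)/\xi^2$,
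$$\frac{\mathcal R(D)}{\mathcal R_c(D)}\to\frac{\lambda(\lambda+L-1)}{\lambda^2+(L-1)\xi^{-2}}=\frac{\kappa(1+\kappa)^2}{2\kappa(1+\kappa)}=\frac{1+\kappa}2 . \tag{14}$$
This completes the proof. ∎

## VII. Proof of Theorem 5

Every source in $\mathcal P_{L,\xi}$ has $\kappa\le\xi\sqrt L$. The sources constructed below have $\|A\|=1$. We may append to them coordinates with $X_\ell=Y_\ell=0$, extending $A$ by the identity. This keeps the source in the class and leaves both rates unchanged at a given $\Delta$. We may therefore assume that $L$ is divisible by any fixed integer.

### A. Gaussian Sources

For the upper bound in (7), apply (6) with $b_i=\|A\|^2$. It remains to show that
$$\sum_i(1-e^{-r_i})^2\le\max_{k\ge1}k(1-e^{-R/k})^2\quad\text{whenever }r_i\ge0,\ \sum_ir_i\le R. \tag{15}$$
Take a maximizer of the left side, and suppose it has two unequal positive entries $r_i,r_j$. Let $q=e^{-r_i-r_j}$ and $u=e^{-r_i}+e^{-r_j}$. The two terms sum to $u^2-2u+2-2q$, which is strictly convex in $u$. With $q$ fixed, $u$ can be varied over $[2\sqrt q,1+q]$, and it lies in the interior of this interval. This contradicts maximality. So all positive entries are equal, and (15) follows.

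For the lower bound, fix $k$ and put $m=L/k$ and $\varepsilon=e^{-R/k}$. Define $\tau>0$ and $\lambda$ by
$$\frac{(m-1)\tau^2}{1+\tau}=\xi^2(1-\varepsilon)^2,\qquad\lambda=\frac{\varepsilon^{-1}-1}\tau .$$
For $\mathsf S(m,\lambda,\xi)$, the total error in (13) is then $\lambda\varepsilon^2+(m-1)\xi^{-2}$. A centralized encoder reaches this error by spending $R/k$ on the top component. For large $m$, (13) shows that the distributed rate is at least
$$\frac{m-1}2\log(1+\tau)\sim\frac12\xi\sqrt m\,(1-\varepsilon).$$

Now take $k$ independent copies, with $k$ times this total error. The resulting source lies in $\mathcal P_{L,\xi}$ and has centralized rate at most $R$. Messages from one group are independent of all the other groups. By convexity, the distributed rate is therefore at least $k$ times that of one group, namely $(1+o(1))\frac12\xi\sqrt{kL}\,(1-e^{-R/k})$. This proves (7).

### B. Arbitrary Sources

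The upper bound in (8) is (4). For the lower bound, we hide in the observations a weak codeword from a code of random size. Its estimation error can then fall at most linearly with the rate spent.

**The source.** Fix $R'\in(0,R)$ and a large integer $k$, and let $2^k$ divide $L$. Put
$$p:=\frac{2R'}{k\log2},\qquad a:=\Big(\frac{2k\log2}{p\,\xi^2L}\Big)^{1/4}.$$
We take $k$ large enough that $p<1$, and then $L$ large enough that $a<1$. Choose orthogonal vectors $h_1,\dots,h_{2^k}\in\{\pm1\}^L$, for example rows of a Hadamard matrix. Let $\Pi$ be the projection onto their span.

Let $N=0$ with probability $1-p$, and otherwise let $N$ be uniform on $\{1,\dots,k\}$. Given $N$, let $K$ be uniform on $\{1,\dots,2^N\}$. Set $S=(N,K)$ and $\boldsymbol\Theta=a\,h_K\mathbb 1\{N\ge1\}$. Given $S$, the observations $Y_\ell\in\{\pm1\}$ are independent with means $\Theta_\ell$. Finally, let
$$\mathbf X=A\mathbf Y,\qquad A=\Pi+\xi^{-1}(I-\Pi).$$
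Subtracting the known means changes neither rate, so we do not center these vectors. The source lies in $\mathcal P_{L,\xi}$.

Take $\Delta:=\operatorname{mmse}(A\mathbf Y|S)$. With $v:=\sum_\ell\mathbb E(1-\Theta_\ell^2)$, we have
$$\Delta\le\xi^{-2}v+2^k. \tag{16}$$
Also, with $h_b$ the binary entropy function,
$$\mathcal R_c(D)\le H(S)=h_b(p)+p\log k+p\,\frac{k+1}2\log2 .$$
This tends to $R'$ as $k\to\infty$, so $\mathcal R_c(D)\le R$ for large $k$.

**Lemma 2.** Let $M=(M_1,\dots,M_L)$ be obtained by passing $Y_1,\dots,Y_L$ through independent channels with finite outputs. Let $\mathcal I:=\sum_\ell I(Y_\ell;M_\ell|S)$. Then
$$\operatorname{mmse}(A\mathbf Y|M)\ge\frac v{\xi^2}+\frac{2\sqrt{R'L}}\xi\big(1-6k^{-1/3}\big)-\frac2{\xi^2}\Big(1+\frac1{(1-a)^3}\Big)\mathcal I-2^{k/2+1}a\sqrt L .$$

*Proof.* Write channel $\ell$ as $q_\ell(m)(1+y\,t_\ell(m))$, where $q_\ell$ is a probability distribution, $|t_\ell|\le1$ and $\mathbb E_{q_\ell}t_\ell=0$. Define
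$$\mathcal J:=\sum_\ell\mathbb E_{q_\ell}t_\ell^2,\qquad\mathcal V:=\sum_\ell\mathbb E\big(\mathbb E[Y_\ell|M_\ell,S]-\Theta_\ell\big)^2 .$$
Pinsker's inequality gives $\mathcal V\le2\mathcal I$. Given $S$, the message $M_\ell$ has law $q_\ell(1+\Theta_\ell t_\ell)$, and
$$\mathbb E[Y_\ell|M_\ell,S]-\Theta_\ell=\frac{t_\ell(M_\ell)(1-\Theta_\ell^2)}{1+\Theta_\ell t_\ell(M_\ell)}.$$
Hence
$$(1-a)^2\mathcal J\le\mathcal V\le2\mathcal I. \tag{17}$$

*Step 1: splitting the error.* Let $\tilde{\mathbf Y}:=\mathbb E[\mathbf Y|M,S]$. Since $A^TA\succeq\xi^{-2}I$ and $A^TA\succeq\Pi$,
$$\operatorname{mmse}(A\mathbf Y|M)=\operatorname{mmse}(A\mathbf Y|M,S)+\operatorname{mmse}(A\tilde{\mathbf Y}|M)\ge\xi^{-2}(v-\mathcal V)+\operatorname{mmse}(\Pi\tilde{\mathbf Y}|M).$$
Jensen's inequality gives
$$\mathbb E\|\Pi\tilde{\mathbf Y}-\boldsymbol\Theta\|^2\le\mathbb E\|\Pi(\mathbf Y-\boldsymbol\Theta)\|^2\le2^k,$$
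and $\operatorname{mmse}(\boldsymbol\Theta|M)\le a^2L$. By the triangle inequality for the square root of the mmse,
$$\operatorname{mmse}(A\mathbf Y|M)\ge\xi^{-2}(v-2\mathcal I)+\operatorname{mmse}(\boldsymbol\Theta|M)-2^{k/2+1}a\sqrt L. \tag{18}$$

*Step 2: the codeword stays hidden.* We use Wolfowitz's strong converse argument [13]. Given $S$ with $N\ge1$, the variable
$$\Gamma:=\sum_\ell\log\big(1+\Theta_\ell t_\ell(M_\ell)\big)$$
is a sum of independent terms. For $|z|\le a$,
$$(1+z)\log(1+z)\le z+\frac{z^2}{2(1-a)},\qquad(1+z)\log^2(1+z)\le z^2 .$$
So $\Gamma$ has conditional mean at most $\beta:=a^2\mathcal J/(2(1-a))$ and conditional variance at most $2\beta$.

Call $\nu\in\{1,\dots,k\}$ *large* if $\nu\log2\ge\beta+2k^{2/3}$. For such a $\nu$ we have $\beta\le k$. Given $N=\nu$, let $P_\nu$ be the best probability of guessing $K$ from $M$. The likelihood of $M$ is $e^\Gamma\prod_\ell q_\ell(M_\ell)$. Splitting according to the size of $\Gamma$ and applying Chebyshev's inequality gives
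$$P_\nu\le\mathbb P\big(\Gamma>\nu\log2-k^{2/3}\,\big|\,N=\nu\big)+e^{-k^{2/3}}\le3k^{-1/3}.$$

The codewords are orthogonal. Thus the error in estimating $\boldsymbol\Theta$ from $M$, given $N=\nu$, equals
$$a^2L\Big(1-\mathbb E\Big[\sum_j\mathbb P(K=j|M,N)^2\,\Big|\,N=\nu\Big]\Big)\ge a^2L(1-P_\nu).$$
At most $(\beta+2k^{2/3})/\log2$ values of $\nu$ are not large. Therefore
$$\operatorname{mmse}(\boldsymbol\Theta|M)\ge pa^2L\Big(1-6k^{-1/3}-\frac\beta{k\log2}\Big). \tag{19}$$

By (17), $\beta\le a^2\mathcal I/(1-a)^3$. The choices of $p$ and $a$ give $pa^2L=2\sqrt{R'L}/\xi$ and $pa^4L/(k\log2)=2/\xi^2$. Substituting (19) in (18) proves the lemma. ∎

**Block codes.** As in converses for the CEO problem [14], we condition on the hidden variables. Take any code of length $n$, fix a time $i$, and reveal the states $(S_j)_{j\ne i}$ to the decoder. Given these states, the samples at other times are independent across encoders and independent of $(S_i,\mathbf Y_i)$. The messages are then outputs of independent channels with inputs $Y_{1,i},\dots,Y_{L,i}$, so Lemma 2 applies.

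The bound in Lemma 2 is affine in $\mathcal I$, so it may be averaged over the revealed states and over $i$. Since the $Y_{\ell,i}$ are independent given $S^n$,
$$\sum_iI(Y_{\ell,i};M_\ell|S^n)\le I(Y_\ell^n;M_\ell|S^n)\le\log|\mathcal M_\ell| .$$
Combining this with (16) and letting $\epsilon\to0$ in Definition 1 yields
$$\frac2{\xi^2}\Big(1+\frac1{(1-a)^3}\Big)\mathcal R(D)\ge\frac{2\sqrt{R'L}}\xi\big(1-6k^{-1/3}\big)-2^k-2^{k/2+1}a\sqrt L .$$
For fixed $k$ we have $a=O(L^{-1/4})$. Hence
$$\liminf_{L\to\infty}\frac{W_L(R,\xi)}{\xi\sqrt L}\ge\frac12\sqrt{R'}\,\big(1-6k^{-1/3}\big).$$
Letting $k\to\infty$ and then $R'\uparrow R$ proves (8). ∎

## VIII. Conclusion

The square-root growth found for symmetric Gaussian sources reflects a bound that holds for all square-integrable sources with an invertible linear regression. Its coefficient is a condition number of the regression matrix. Among Gaussian sources, symmetric ones give the exact worst ratio when $\kappa\le2L-1$, and their direct sums give the asymptotic worst case at fixed centralized rate. A hidden orthogonal code of random size is strictly worse and shows that the general constant is optimal. We have not determined the worst Gaussian ratio for $\kappa>2L-1$, and singular or nonlinear regressions are not covered.
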